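# On Error Estimation for Arbitrary Classification Rules at a Fixed Sample Size and along the Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask when the error probability of a trained classifier can be estimated from its own training sample, with no assumption on the rule or on the distribution. The sample size is $n$, and the feature takes $K$ values, for example the cells of a partition. Uniform convergence gives a consistent estimate for $K=o(n)$, and there are known rules for which every estimate fails when $K$ is of order $n^2$. We close this gap: every rule admits a distribution-free consistent error estimate if and only if $K=o(n^2)$. For $4n\le K\le n^2$, the optimal failure probability at a fixed small accuracy is $\sqrt K/n$, up to logarithmic factors. We then average the mean squared error over the sample sizes between $n$ and $2n$, and prove that the exact minimax order is $\min\{1,\sqrt{\log(1+K/n)/n}\}$. An explicit estimate attains this rate, so in the averaged sense every rule can be evaluated as long as $\log K=o(n)$.

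## 1 Introduction

Estimating the error probability of a trained classifier is a basic task of statistical learning (Devroye et al., 1996). A test sample solves it, but the classifier being evaluated then ignores part of the data. The classical error estimation problem concerns the classifier trained on *all* observations. It is also the problem of finding tight generalisation bounds, since an accurate estimate plus a small tolerance is such a bound.

Distribution-free guarantees usually come from stability or from uniform convergence. Cross-validation is accurate for local and for stable rules (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Its limitations were studied by Kearns and Ron (1999) and Nachum et al. (2025). Uniform convergence covers arbitrary rules, but on a feature space with $K$ points it requires $n$ to be much larger than $K$.

For overparameterised problems the general results are negative. Gastpar et al. (2024a) showed that bounds which see only the sample and the fitted classifier cannot be uniformly tight, and they found obstructions for bounds tailored to the rule as well. Gastpar et al. (2024b) asked which rules have tight bounds. They exhibited empirical risk minimisers that have none when $n$ is below a constant multiple of the square root of the VC dimension. For the class of all classifiers on $K$ points, this leaves the range $n\lesssim K\ll n^2$ undecided. In that range most cells may be empty, and neither the distribution nor the Bayes decision can be learnt.

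Our first result is that *every* rule can nevertheless be evaluated throughout this range, so the threshold is $K\asymp n^2$. Above the threshold, we show that failure is confined to exceptional sample sizes, unless $K$ is exponential in $n$. We determine the minimax risk averaged over sample sizes, up to absolute constants, for all $n$ and $K$.

The paper is organised as follows. Section 2 treats a fixed sample size, and Section 3 treats the averaged risk. Section 4 discusses the results and what remains open. All proofs are given in the Appendix.

## 2 Error estimation at a fixed sample size

Let $Z=(X,Y)$ have an unknown distribution $p$ on $\mathcal Z=\{1,\dots,K\}\times\{-1,1\}$, and let $\mathcal D_n=(Z_1,\dots,Z_n)$ consist of independent copies of $Z$. A *rule* $g=(g_n)$ assigns a classifier $g_n$ to each $\mathcal D_n$ in an arbitrary way. Its loss function and its error probability are
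$$
\ell_n(x,y)=\mathbb I_{\{g_n(x)\ne y\}},\qquad L_n=\sum_z p(z)\,\ell_n(z).
$$
An *error estimate* $\widehat L_n$ is a function of $\mathcal D_n$. It may depend on the rule, but not on $p$. We study
$$
R(n,K)=\sup_g\ \inf_{\widehat L_n}\ \sup_p\ \mathbb E(\widehat L_n-L_n)^2 .
$$
Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

The training error shows that $R(n,K)\le CK/n$. To our knowledge, this was the best bound available for arbitrary rules. Two examples illustrate the difficulties for $K\gg n$.

**Example 1.** Let $g_n$ take a majority vote in the occupied cells and predict $(-1)^n$ in the empty ones. Let $X$ be uniform, $Y=1$, and $n$ odd. The training error and the leave-one-out estimate are both zero, whereas $L_n\ge 1-n/K$.

**Example 2.** Let $X$ be uniform and $Y=f(X)$, where $f$ is an unknown member of a fixed list of random classifiers. Let $g_n$ be the first member that fits the sample. If exactly two members fit, the data cannot tell whether $L_n$ is zero or close to $1/2$.

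Example 1 only defeats the standard estimates. Example 2, which follows the ideas of Gastpar et al. (2024a,b), defeats all of them. Observe, however, that its ambiguity would be resolved by a few more observations. We therefore bound how much one more observation can help in predicting the next.

For this purpose, draw $p$ from a finitely supported prior, and then draw $Z_1,Z_2,\dots$ independently from $p$. Consider the conditional mutual information
$$
I_n=I(Z_{n+1};Z_{n+2}\mid\mathcal D_n).
$$
For $K\le n^2$, put
$$
\delta(n,K)=\frac{\sqrt K}{n}\,\log\Big(1+\min\Big\{\frac Kn,\frac{n^2}K\Big\}\Big).
$$

**Lemma 2.1.** *If $K\le n^2$, then $I_n\le C\,\delta(n,K)$ for every finitely supported prior.*

The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) bounds such quantities on average over $n$, whereas Lemma 2.1 holds at each $n$. It is proved in Appendix A.1, and it yields our first main result, proved in Appendix A.2.

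**Theorem 2.2.** *Let $K\le n^2$ and $\delta=\delta(n,K)$. Every rule has an error estimate with*
$$
\sup_p\mathbb E(\widehat L_n-L_n)^2\le C\sqrt\delta. \tag{1}
$$
*Moreover, for each $0<\varepsilon<1$, every rule has an error estimate with*
$$
\sup_p\mathbb P\{|\widehat L_n-L_n|>\varepsilon\}\le C\varepsilon^{-4}\,\delta\log(e/\delta). \tag{2}
$$

The proof runs as follows. The minimax theorem reduces (1) to a bound on the posterior variance of $L_n$, a quantity also used by Gastpar et al. (2024b). This variance is controlled by $I_n$. To bound $I_n$, we imitate a sample of size $n+1$ by repeating one of the $n$ observations. This is an instance of the sample amplification of Axelrod et al. (2020). The $\chi^2$ divergence of the imitation is $O(K/n^2)$, however small the cell probabilities are. This argument locates the threshold up to a logarithmic factor. We remove that factor by predicting an auxiliary observation, drawn from a flattened version of $p$.

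For $K\le n$, bound (1) is $O(K^{3/4}/n)$, so it improves on $K/n$ in the classical range too. The next theorem, proved in Appendix A.3, is a converse. It extends the argument of Example 2 below $K\asymp n^2$ by counting repeated features.

**Theorem 2.3.** *If $K\ge4n$, there is a rule for which every error estimate satisfies*
$$
\sup_p\mathbb P\{|\widehat L_n-L_n|>1/6\}\ge c\min\{1,\sqrt K/n\}.
$$

Hence, for fixed $\varepsilon\le1/6$ and $4n\le K\le n^2$, bound (2) is optimal up to logarithmic factors. Since $\delta(n,K)\le y^{-1/2}\log(1+y)$ with $y=n^2/K$, the two theorems also give the exact threshold.

**Corollary 2.4.** *For any sequence $(K_n)$, we have $R(n,K_n)\to0$ if and only if $K_n/n^2\to0$.*

The proof of Theorem 2.2 uses only the size of $\mathcal Z$ and the bounds $0\le\ell_n\le1$. It therefore covers $M$ classes and any loss with values in $[0,1]$, with $K$ replaced by $MK/2$.

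## 3 Error estimation along the learning curve

The list in Example 2 is tuned to one sample size. When data keep arriving and the classifier is retrained, it is natural to ask how often a single distribution can mislead the estimate. We define
$$
\overline R(n,K)=\sup_g\ \inf_{(\widehat L_t)}\ \sup_p\ \frac1n\sum_{t=n}^{2n-1}\mathbb E(\widehat L_t-L_t)^2 .
$$
Both $g_t$ and $\widehat L_t$ are functions of $\mathcal D_t$, so there are still no test data for the classifier being evaluated.

Our estimate maintains a distribution $q_t$ on $\mathcal Z$. Let $N_z$ be the number of occurrences of $z$ in $\mathcal D_n$, and set
$$
q_n(z)=\frac{N_z+1}{n+2K},\qquad \rho=\log\Big(1+\frac{2K}n\Big),\qquad\lambda=\sqrt{8\rho/n}.
$$
For $t\ge n$, let
$$
\widehat L_t=\sum_zq_t(z)\ell_t(z),\qquad
q_{t+1}(z)\propto q_t(z)\exp\Big\{\lambda\big(\ell_t(Z_{t+1})-\widehat L_t\big)\ell_t(z)\Big\}. \tag{3}
$$
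This is the exponentiated gradient method of Kivinen and Warmuth (1997), applied to the progressive validation errors of Blum et al. (1999). Hardt and Rothblum (2010) used a related update to answer queries privately. The standard potential argument, given in Appendix A.4, yields the following bound.

**Theorem 3.1.** *For every rule and every $p$, the estimate (3) satisfies*
$$
\frac1n\sum_{t=n}^{2n-1}\mathbb E(\widehat L_t-L_t)^2\le\sqrt{\frac{\log(1+2K/n)}{2n}} .
$$

For $M$ classes, $2K$ is again replaced by $MK$. Our second main result, proved in Appendix A.5, states that no estimate does better.

**Theorem 3.2.** *For all $n,K\ge1$,*
$$
c\min\Big\{1,\sqrt{\frac{\log(1+K/n)}n}\Big\}\le\overline R(n,K)\le\min\Big\{1,\sqrt{\frac{\log(1+K/n)}n}\Big\}.
$$

The lower bound needs a prior that stays ambiguous at a constant fraction of the sample sizes. We superpose many weak codewords, each selected from a randomly weighted list, and we bound from below the expected number of codewords that the posterior is undecided about. The main difficulty is that these codewords might all be undecided on the same rare occasions. We rule this out by combining a determinant integral over the weights with a martingale bound on the posterior covariance.

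Codes were used by Elder (2016) to create posterior uncertainty in adaptive data analysis. Our construction also borrows from superposition codes (Joseph and Barron, 2012) and from Poisson codebooks (Li and El Gamal, 2018).

## 4 Discussion

We found two thresholds for evaluating an arbitrary classification rule without test data. At a prescribed sample size, the condition is $K=o(n^2)$. On average over sample sizes, it is $\log K=o(n)$, and the exceptional sample sizes may depend on the distribution. Both conditions are much weaker than $K=o(n)$, which is needed for learning. Thus, overparameterisation alone does not prevent tight, rule-dependent generalisation bounds.

Two questions remain open. We have not determined the exact order of the mean squared error $R(n,K)$ below the threshold. Also, the estimates of Theorem 2.2 solve convex programs of exponential size, and we do not know whether efficient versions exist. In contrast, the update (3) takes $O(K)$ operations once $g_t$ is available.

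## A Proofs

We write $\mathsf H$ for entropy, $\mathrm{KL}$ for relative entropy, $\log_+=\max\{\log,0\}$ and $s=|\mathcal Z|=2K$. Two elementary facts are used repeatedly.

* **(F1)** If $\xi\ge0$ and $\mathbb E\xi\le1$, then $\mathbb P\{\log\xi>u\}\le e^{-u}$. Hence $\mathbb E\log_+\xi\le1$ and $\|\log_+\xi\|_4\le C$.
* **(F2)** Let $N_z$ be the counts in a sample of size $m$ from $p$, and let $\widetilde p(z)=(N_z+1)/(m+s)$. Since $\mathbb E(N_z+1)^{-1}\le((m+1)p(z))^{-1}$, we have $\mathbb E\sum_zp(z)^2/\widetilde p(z)\le1+s/m$.

### A.1 Proof of Lemma 2.1

Expectations and norms include the randomness of $p$, unless we condition on it. Put $\beta=\sqrt{2s}/n=2\sqrt K/n\le2$.

*Step 1: repeating an observation.* Let $q$ be a distribution on $\mathcal Z$ determined by $p$. Given $p$, draw $W$ from $q$, independently of the sample. Set
$$
\widehat q(\mathcal D_{n+1})=\mathbb E[q\mid\mathcal D_{n+1}],\qquad G_q=\mathrm{KL}\big(q\,\|\,\widehat q(\mathcal D_{n+1})\big).
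$$
Then $\mathsf H(W\mid\mathcal D_{n+1})=\mathbb E\mathsf H(q)+\mathbb EG_q$. All these quantities are finite, because the prior has finite support.

Form $\mathcal D'$ by appending to $\mathcal D_n$ a copy of a uniformly chosen entry and then permuting at random. Given $p$, the density of $\mathcal D'$ with respect to $p^{\otimes(n+1)}$, evaluated at $\mathcal D_{n+1}$, is
$$
U=\frac1{n(n+1)}\sum_{i\ne j}\frac{\mathbb I_{\{Z_i=Z_j\}}}{p(Z_i)} .
$$
The distribution $\widehat q(\mathcal D')$ is a randomised prediction of $W$ from $\mathcal D_n$. Its expected logarithmic loss is $\mathbb E\mathsf H(q)+\mathbb E[UG_q]$, and this cannot be smaller than $\mathsf H(W\mid\mathcal D_n)$. Therefore
$$
I(W;Z_{n+1}\mid\mathcal D_n)\le\mathbb E[(U-1)G_q]. \tag{4}
$$

For $F\subseteq\mathcal Z$, let $U_F$ be the part of $U$ with $Z_i\in F$. Given $p$, this is a U-statistic. Its kernel has second moment at most $|F|$, and conditional mean $\mathbb I_{\{Z_1\in F\}}$ given $Z_1$. Hoeffding's variance formula gives
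$$
\mathbb E[U_F\mid p]=p(F),\qquad\operatorname{Var}(U_F\mid p)\le\frac{4p(F)p(F^c)}n+\frac{2|F|}{n^2}. \tag{5}
$$
In particular, $\mathbb E[(U-1)^2\mid p]\le\beta^2$. Taking $q=p$ in (4), we obtain
$$
I_n\le\beta\|G_p\|_2. \tag{6}
$$

*Step 2: the size of $G_p$.* We show that
$$
\|G_p\|_2\le C\log(1+s/n). \tag{7}
$$
Let $m=n+1$, let $N_z$ be the counts in $\mathcal D_m$, and write $\widehat p=\mathbb E[p\mid\mathcal D_m]$.

Suppose first that $s\ge n$, and draw $W$ from $p$. The variables
$$
\xi_1=\frac{p(W)}{(1+s/n)\widetilde p(W)},\qquad\xi_2=\frac{\widetilde p(W)}{\widehat p(W)}
$$
have mean at most one. For $\xi_1$ this is (F2). For $\xi_2$ it holds because $W$ has law $\widehat p$ given $\mathcal D_m$. Since
$$
0\le G_p\le\log(1+s/n)+\mathbb E[\log_+\xi_1+\log_+\xi_2\mid p,\mathcal D_m],
$$
fact (F1) gives (7).

Now let $s<n$. We have $G_p=\sum_zd(p(z),\widehat p(z))$, where
$$
d(a,b)=a\log(a/b)-a+b\le9(\sqrt a-\sqrt b)^2\big(1+\log_+(a/b)\big).
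$$
The inequality follows from $d\le(a-b)^2/b$ when $a\le4b$, and from $d\le a\log(a/b)$ when $a>4b$.

Put $e_z=\sqrt{p(z)}-\sqrt{N_z/m}$. Then $\|e_z\|_8\le C/\sqrt m$. Indeed, if $mp(z)\ge1$, use $\|N_z-mp(z)\|_8\le C\sqrt{mp(z)}$ conditionally on $p$, and otherwise use $\mathbb E[N_z^4\mid p]\le C$. As $\sqrt{\widehat p(z)}$ is the conditional $L^2$ norm of $\sqrt{p(z)}$, the triangle inequality gives
$$
\big|\sqrt{\widehat p(z)}-\sqrt{N_z/m}\big|\le\mathbb E[e_z^2\mid\mathcal D_m]^{1/2}.
$$
Hence $\|\sqrt{p(z)}-\sqrt{\widehat p(z)}\|_8\le C/\sqrt m$. Also $\mathbb E[p(z)/\widehat p(z)]\le1$, with $0/0=0$. By Hölder's inequality and (F1), $\|d(p(z),\widehat p(z))\|_2\le C/n$. Summing over $z$ gives $\|G_p\|_2\le Cs/n$, which is (7).

If $K\le n^{7/4}$, then $K/n\le(n^2/K)^3$, so (6) and (7) prove the lemma. From now on, assume that $n^{7/4}<K\le n^2$.

*Step 3: flattening the distribution.* Let $\omega=\sum_z\min\{p(z),1/s\}\in(0,1]$, and choose
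$$
q(z)=\begin{cases}\min\{p(z),1/s\}/\omega,&\text{if }\omega\ge n^{-1/2},\\ p(z),&\text{otherwise.}\end{cases}
$$
In both cases $q\le\sqrt n\,p$. Since $s\le2n^2$, in both cases we also have $\log(s\max_zq(z))\le4\log(e/\omega)$. Thus
$$
0\le G_q\le4\log(e/\omega)+G',\qquad G'=\mathbb E\Big[\log_+\frac1{s\,\widehat q(W)}\,\Big|\,p,\mathcal D_{n+1}\Big],
$$
where $\widehat q=\widehat q(\mathcal D_{n+1})$. As $\mathbb E[1/(s\widehat q(W))]\le1$, fact (F1) gives $\|G'\|_2\le C$.

The set $F=\{z:p(z)>1/s\}$ satisfies $|F|\le\omega s$ and $p(F^c)\le\omega$. Writing $U=U_F+U_{F^c}$ and using (5), we get
$$
\mathbb E[\,|U-1|\mid p]\le2\sqrt{\omega/n}+\beta\sqrt\omega+2\omega\le6\sqrt\omega .
$$
The left side is also at most $\beta$. So (4) implies
$$
I(W;Z_{n+1}\mid\mathcal D_n)\le4\sup_{0<\omega\le1}\log(e/\omega)\min\{\beta,6\sqrt\omega\}+C\beta\le C\beta\log(4/\beta). \tag{8}
$$

*Step 4: returning to $p$.* Form $\mathcal D''$ by inserting $W$ into $\mathcal D_n$ at a uniform position. Given $p$, its density with respect to $p^{\otimes(n+1)}$ is
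$$
U'=\frac1{n+1}\sum_{i=1}^{n+1}\frac{q(Z_i)}{p(Z_i)},
$$
which has mean one and variance at most $n^{-1/2}$. Predicting a fresh observation $Z$ by $\widehat p(\mathcal D'')$ shows that
$$
\mathsf H(Z\mid\mathcal D_n,W)\le\mathbb E\mathsf H(p)+\mathbb E[U'G_p]\le\mathsf H(Z\mid\mathcal D_{n+1})+n^{-1/4}\|G_p\|_2 .
$$
Consequently,
$$
I_n=\mathsf H(Z\mid\mathcal D_n)-\mathsf H(Z\mid\mathcal D_{n+1})\le I(Z;W\mid\mathcal D_n)+Cn^{-1/4}\log(1+2n).
$$
Mutual information is symmetric, so the first term is bounded by (8). The second term is at most $C\beta$, since $\beta\ge n^{-1/8}$. Finally, $\log(4/\beta)\le C\log(1+n^2/K)$, and $n^2/K\le K/n$ in the present range. ∎

### A.2 Proof of Theorem 2.2

Fix the rule and a continuous convex function $\phi$. The estimates with values in $[0,1]$ form a compact convex subset of $\mathbb R^{\mathcal Z^n}$. The risk $\mathbb E\phi(\widehat L_n-L_n)$ is continuous and convex in the estimate, and it is linear in the prior. Under these conditions the minimum and the supremum can be interchanged (Fan, 1953). It therefore suffices to bound the risk of the posterior mean, uniformly over finitely supported priors.

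For (1), observe that
$$
\operatorname{Var}(L_n\mid\mathcal D_n)=\operatorname{Cov}\big(\ell_n(Z_{n+1}),\ell_n(Z_{n+2})\mid\mathcal D_n\big).
$$
This is at most the total variation distance between the conditional law of $(Z_{n+1},Z_{n+2})$ and the product of its marginals. By the inequalities of Pinsker and Jensen, its expectation is at most $\sqrt{I_n/2}$. Lemma 2.1 gives (1).

For (2), consider the martingale $M_t=\mathbb E[L_n\mid\mathcal D_t]$, $t\ge n$. Put $\widehat p_t=\mathbb E[p\mid\mathcal D_t]$. Then $M_t=\sum_z\widehat p_t(z)\ell_n(z)$ and $\mathbb E\,\mathrm{KL}(\widehat p_{t+1}\|\widehat p_t)=I_t$. Pinsker's inequality gives $\mathbb E(M_{t+1}-M_t)^2\le I_t/2$.

Since $1+a^2y\le(1+y)^{2a}$ for $a,y\ge1$, we have $\delta(t,K)\le2\delta$ for all $t\ge n$. Also $\delta\le1$. With $b=\lceil8\varepsilon^{-2}\log(e/\delta)\rceil$, Lemma 2.1 yields
$$
\mathbb E(M_{n+b}-M_n)^2\le Cb\delta .
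$$
Let $\overline L=b^{-1}\sum_{i=1}^b\ell_n(Z_{n+i})$ and $\psi(x)=(|x|-\varepsilon/4)_+^2$. The inequalities of Jensen and Hoeffding give
$$
\mathbb E\psi(M_{n+b}-\overline L)\le\mathbb E\psi(L_n-\overline L)\le2e^{-b\varepsilon^2/8}\le2\delta .
$$
For $\phi(x)=(|x|-\varepsilon/2)_+^2$, the triangle inequality implies
$$
\phi(M_n-L_n)\le3\big[(M_n-M_{n+b})^2+\psi(M_{n+b}-\overline L)+\psi(\overline L-L_n)\big].
$$
Thus the Bayes risk, and hence the minimax risk, for $\phi$ is at most $Cb\delta$. Since $\phi(x)\ge\varepsilon^2/4$ for $|x|>\varepsilon$, Markov's inequality gives (2). ∎

### A.3 Proof of Theorem 2.3

Let $X$ be uniform, and let $T$ be the number of distinct values among $X_1,\dots,X_n$. Deleting $X_i$ changes the number $n-T$ of repetitions by at most one, and it does so with probability at most $n/K$. The Efron–Stein inequality gives $\operatorname{Var}T\le n^2/K$. By Chebyshev's inequality, some integer $1\le k\le n$ satisfies
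$$
\mathbb P\{T=k\}\ge\frac{3/4}{1+4n/\sqrt K}.
$$

Draw $M=2^k$ independent uniform classifiers $f_1,\dots,f_M$ and a uniform index $i^*$. Put $Y=f_{i^*}(X)$, and let the rule return the first classifier that fits the sample.

On $\{T=k\}$, each of the other classifiers fits independently with probability $1/M$. Exactly one of them fits with probability $(1-1/M)^{M-1}\ge1/e$. Given this, the two fitting classifiers disagree on a $\mathrm{Bin}(K-k,1/2)$ number of cells. With probability at least $1/2$, this number is at least $(K-k)/2\ge3K/8$.

On the resulting event, the posterior of $i^*$, given the list and the sample, is uniform on two indices. One of them gives $L_n=0$ and the other gives $L_n\ge3/8$. Any estimate then errs by more than $1/6$ with posterior probability at least $1/2$. The Bayes failure probability, averaged over lists, is therefore at least $\mathbb P\{T=k\}/(4e)$. Some fixed list does at least as badly. ∎

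### A.4 Proof of Theorem 3.1

Put $e_t=\ell_t(Z_{t+1})-\widehat L_t\in[-1,1]$. By Hoeffding's lemma,
$$
\mathrm{KL}(p\|q_{t+1})-\mathrm{KL}(p\|q_t)=-\lambda e_tL_t+\log\sum_zq_t(z)e^{\lambda e_t\ell_t(z)}\le-\lambda e_t(L_t-\widehat L_t)+\frac{\lambda^2}8 .
$$
We have $\mathbb E[e_t\mid\mathcal D_t]=L_t-\widehat L_t$. Moreover, (F2) and Jensen's inequality give $\mathbb E\,\mathrm{KL}(p\|q_n)\le\rho$. Taking expectations and summing over $t$ bounds the average risk by $\rho/(\lambda n)+\lambda/8=\sqrt{\rho/(2n)}$. ∎

### A.5 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, because $1+2x\le(1+x)^2$. For the lower bound, let $C_0=20000$. We prove that, for positive integers $r$ and $J$,
$$
4rJ^2\le n\ \text{ and }\ C_0rJ^22^{r-1}\le K\quad\Longrightarrow\quad\overline R(n,K)\ge c\,\frac{rJ}n. \tag{9}
$$

This implies the theorem. If $n<4$ or $K<C_0$, a constant classifier suffices, since estimating a Bernoulli parameter from fewer than $2n$ observations has minimax risk at least $c/n$. In the remaining cases we choose as follows.

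* If $K\le C_0n$, take $r=1$ and $J=\lfloor\sqrt{\min\{K/C_0,n/4\}}\rfloor$. Then $rJ/n\ge c\sqrt K/n$.
* If $K>C_0n$, take $r=\lfloor\min\{\log_2(2K/(C_0n)),n/4\}\rfloor$ and $J=\lfloor\sqrt{n/(4r)}\rfloor$. Then $rJ/n\ge c\sqrt{r/n}$.

*The construction.* Set
$$
\tau=rJ,\qquad\sigma^2=\tau/n,\qquad\eta=\sigma\sqrt J\le1/2,\qquad k=C_0J\tau,\qquad\Lambda=100\tau .
$$
For functions on $\{1,\dots,k\}$, let $\langle f,f'\rangle=k^{-1}\sum_xf(x)f'(x)$, with norm $\|\cdot\|$. A *word* is an element of $\{-1,1\}^k$.

We first describe one *block*. For $j=1,\dots,J$, draw independently

* a uniform word $w_j^*$ and a number $u_j$, uniform on $[-\Lambda,\Lambda]$, which together form the *planted* pair;
* a Poisson process $\mathcal N_j$ of *decoy* pairs $(w,u)$, whose intensity is the uniform law on words times $e^{-u}du$ on $[-\Lambda,\Lambda]$.

The $j$th *list* is the unordered finite set $\mathcal L_j=\mathcal N_j\cup\{(w_j^*,u_j)\}$.

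The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that a Poisson process $\mathcal N$ with intensity $\nu$ satisfies $\mathbb E\sum_{a\in\mathcal N}f(a,\mathcal N)=\int\mathbb Ef(a,\mathcal N\cup\{a\})\,\nu(da)$ for $f\ge0$. The planted pair has density $e^u/(2\Lambda)$ with respect to our intensity. Hence, given $\mathcal L_j$, an entry $(w,u)$ is the planted one with probability proportional to $e^u$.

For a selection $a=(a_1,\dots,a_J)\in\prod_j\mathcal L_j$ with words $w_1,\dots,w_J$, put
$$
m_a(x)=\eta\sin\Big(J^{-1/2}\sum_jw_j(x)\Big).
$$
Let $m^*$ be the function given by the planted selection.

Take $r$ independent blocks, with functions $m^{*(1)},\dots,m^{*(r)}$. Let $V$ be uniform on $\{1,\dots,k\}$. Given $V$, draw independent signs $B^{(l)}$ with means $m^{*(l)}(V)$. The observation is
$$
X=(V,B^{(1)}B^{(2)},\dots,B^{(1)}B^{(r)}),\qquad Y=B^{(1)}.
$$
The feature takes $k2^{r-1}\le K$ values, and $(X,Y)$ determines $V$ and all the signs. For any word $w$, the classifier $B^{(1)}B^{(l)}w(V)$ is a function of $X$, with error probability
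$$
\big(1-\langle m^{*(l)},w\rangle\big)/2. \tag{10}
$$

Every realisation of the lists defines a prior. It also defines a rule: $g_t$ is the first classifier, in a fixed ordering, whose error probability has the largest posterior variance given the lists and $\mathcal D_t$. Denote this variance by $v_t$. For each realisation, the Bayes risk is a lower bound on $\overline R(n,K)$. Averaging over the lists gives
$$
\overline R(n,K)\ge\frac1n\sum_{t=n}^{2n-1}\mathbb Ev_t. \tag{11}
$$

Fix $n\le t<2n$ and the design $\mathbf V=(V_1,\dots,V_t)$. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given $\mathbf V$. Under $\mathbb P'$, the blocks together with their observed signs are independent and identically distributed, so the posterior factorises over blocks.

Consider one block, with observed signs $\mathbf B=(B_1,\dots,B_t)$. Its posterior is
$$
\Pi(a)\propto\prod_{j=1}^Je^{u(a_j)}\prod_{i=1}^t\big(1+B_im_a(V_i)\big),
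$$
where $u(a_j)$ is the second component of $a_j$. For the analysis, define the following functions of $a$:
$$
\xi_j(a)=\mathbb I_{\{a_j\text{ is planted}\}},\qquad T_j(a)=\langle m_a,w_j^*\rangle/\sigma .
$$
Let $N$ be the number of indices $j$ with $\operatorname{Cov}_\Pi(T_j,\xi_j)\ge1/25$. Our aim is to show that $\mathbb P'\{N\ge1\}\ge c/r$ for a typical pair $(t,\mathbf V)$.

*Step 1: the mean of $N$.* Fix $j$. Let $\mathcal G$ consist of $\mathbf B$, the lists $\mathcal L_i$ for $i\ne j$, and the decoys $\mathcal N_j$. Let $Q_w$ be the law of $\mathbf B$ given $\mathbf V$, those lists, and $w_j^*=w$.

Changing one word changes $m_a$ by at most $2\sigma$. For signs with means $m,m'\in[-1/2,1/2]$, the relative entropy is at most $(m-m')^2/(1-m'^2)$. By convexity of relative entropy, for all words $w,w'$,
$$
\mathrm{KL}(Q_w\|Q_{w'})\le2n\cdot\tfrac43\cdot4\sigma^2\le11\tau. \tag{12}
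$$
The other lists and the decoys are independent of $w_j^*$. So (12) also gives $I(w_j^*;\mathcal G)\le11\tau$ under $\mathbb P'$.

The posterior probability of the planted entry is
$$
\alpha=\Pi\{\xi_j=1\}=\frac{e^{u_j}}{e^{u_j}+S},\qquad S=\sum_{(w,u)\in\mathcal N_j}e^u\frac{Q_w(\mathbf B)}{Q_{w_j^*}(\mathbf B)} .
$$
Likelihood ratios have mean one, so $\mathbb E'S=2\Lambda$ and $\mathbb P'\{\log S>\Lambda-1\}\le2\Lambda e^{1-\Lambda}$.

For the lower tail, a decoy with $u\in[-3,0]$ exists with probability at least $1-e^{-19}$. Take the one with the largest such $u$. Its word $w'$ is uniform and independent of the planted words, the other lists and the data. By (12) and (F1), the mean of $\log_+(Q_{w_j^*}(\mathbf B)/Q_{w'}(\mathbf B))$ is at most $12\tau$. This variable exceeds $\Lambda-4\ge96\tau$ with probability at most $1/8$, and otherwise $\log S\ge1-\Lambda$. Altogether,
$$
\mathbb P'\{|\log S|\le\Lambda-1\}\ge3/4. \tag{13}
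$$

Let $\theta_1$ and $\theta_0$ be the means of $T_j$ under $\Pi$, conditioned on $\xi_j=1$ and on $\xi_j=0$, respectively. Put $\theta_0=0$ if there is no decoy. Then
$$
\operatorname{Cov}_\Pi(T_j,\xi_j)=\alpha(1-\alpha)(\theta_1-\theta_0).
$$

By Bayes' formula, $\theta_1=\mathbb E'[\langle m^*,w_j^*\rangle/\sigma\mid\mathcal G,w_j^*]$. The variable inside is an average of $k$ independent terms. Each is bounded by $\sqrt J$ and has mean
$$
\sqrt J\sin(J^{-1/2})\cos^{J-1}(J^{-1/2})\ge e^{-1/2}\sin1>1/2 .
$$
Thus $\theta_1$ has mean above $1/2$ and variance at most $J/k\le1/C_0$. Hence $\mathbb P'\{\theta_1<3/8\}\le64/C_0$.

Next, $\theta_0=\langle\overline m,w_j^*\rangle/\sigma$ for a $\mathcal G$-measurable function with $|\overline m|\le\eta$. If $w_j^*$ were independent of $\mathcal G$, then $\theta_0$ would be sub-Gaussian with variance proxy $J/k$, and $\exp\{k\theta_0^2/(4J)\}$ would have mean at most $\sqrt2$. The variational formula for relative entropy therefore gives
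$$
\mathbb E'\theta_0^2\le\frac{4J}k\big(11\tau+\log\sqrt2\big)\le\frac{48}{C_0}.
$$
So $\mathbb P'\{\theta_0>1/8\}\le3072/C_0$.

Together with (13), this shows that with probability at least $1/2$ we have both $|\log S|\le\Lambda-1$ and $\theta_1-\theta_0\ge1/4$. The triple $(S,\theta_0,\theta_1)$ is independent of $u_j$. Given such a triple, the event $|u_j-\log S|\le1$ has probability $1/\Lambda$. On that event $\alpha(1-\alpha)\ge e/(1+e)^2>4/25$, so $j$ is counted by $N$. Therefore
$$
\mathbb E'N\ge\frac J{2\Lambda}=\frac1{200r}. \tag{14}
$$

*Step 2: the covariance of the indicators.* Let $\Gamma$ be the covariance matrix of $(\xi_1,\dots,\xi_J)$ under $\Pi$. We show that
$$
\mathbb E'(\operatorname{tr}\Gamma^{1/2})^2\le1/r. \tag{15}
$$
Every positive semidefinite matrix $E$ satisfies $\operatorname{tr}E^{1/2}\le\sum_i\sqrt{E_{ii}}$. Apply this to the second exterior power of $\Gamma$. Its eigenvalues are the pairwise products of those of $\Gamma$, and its diagonal entries are the principal $2\times2$ minors. We obtain
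$$
(\operatorname{tr}\Gamma^{1/2})^2\le\sum_j\Gamma_{jj}+2\sum_{i<j}\sqrt{\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2}.
$$
The numbers $u_j$ are independent of each other and of the words, decoys and data. Since $\Gamma_{jj}=\alpha(1-\alpha)=\partial\alpha/\partial u_j$, integration over $u_j$ gives $\mathbb E'\Gamma_{jj}\le1/(2\Lambda)$.

Now fix everything except $(u_i,u_j)$. Under $\Pi$, the pair $(\xi_i,\xi_j)$ takes the value $y\in\{0,1\}^2$ with probability $\alpha_y\propto c_y\exp(y_1u_i+y_2u_j)$, for fixed $c_y\ge0$. Apply the Cauchy–Binet formula to the second moment matrix of $(1,\xi_i,\xi_j)$. Any three vertices of the unit square span a triangle of area $1/2$, so
$$
\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2=\sum_{\{y,y',y''\}}\alpha_y\alpha_{y'}\alpha_{y''},
$$
where the sum is over the four triples of vertices.

Take a triple with positive coefficients, and renormalise its probabilities to $x_1+x_2+x_3=1$. This can only increase their product. The two log-odds $\log(x_1/x_3)$ and $\log(x_2/x_3)$ are an affine function of $(u_i,u_j)$ with determinant $\pm1$. Hence $(u_i,u_j)\mapsto(x_1,x_2)$ is a bijection from $\mathbb R^2$ onto the open simplex, with absolute Jacobian $x_1x_2x_3$. It follows that
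$$
\int_{\mathbb R^2}\sqrt{x_1x_2x_3}\,du_i\,du_j=\int(x_1x_2x_3)^{-1/2}\,dx_1\,dx_2=2\pi .
$$
The square root of each minor thus has mean at most $8\pi/(2\Lambda)^2$. The left side of (15) is at most $J/(2\Lambda)+8\pi J^2/(2\Lambda)^2\le1/r$.

*Step 3: the covariance of the signal.* This step is a discrete form of a standard computation in stochastic localisation (cf. Eldan, 2020). Here the design is random. Let $\overline m_t$ and $\kappa_t(x,x')$ be the posterior mean and covariance function of $m^*$ after $t$ observations. Put
$$
A_t=\max_{\|f\|\le1}\operatorname{Var}_\Pi\langle m_a,f\rangle .
$$
Bayes' formula gives
$$
\overline m_{t+1}(x)-\overline m_t(x)=\frac{B_{t+1}\,\kappa_t(x,V_{t+1})}{1+B_{t+1}\overline m_t(V_{t+1})}.
$$
Consequently,
$$
\mathbb E\|\overline m_{t+1}-\overline m_t\|^2=\mathbb E\,\frac1{k^2}\sum_{x,x'}\frac{\kappa_t(x,x')^2}{1-\overline m_t(x')^2}\ge\mathbb EA_t^2 ,
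$$
because the Hilbert–Schmidt norm dominates the operator norm. Martingale increments are orthogonal and $|m^*|\le\eta$, so $\sum_t\mathbb EA_t^2\le\eta^2=n\sigma^4/r$.

Let $t$ be uniform on $\{n,\dots,2n-1\}$. By Markov's inequality, with probability at least $1/2$ the pair $(t,\mathbf V)$ satisfies
$$
\mathbb E'A_t^2\le2\sigma^4/r. \tag{16}
$$

*Step 4: conclusion.* Fix a pair $(t,\mathbf V)$ satisfying (16). A $k\times J$ matrix of independent uniform signs with $J\le k$ has operator norm at most $C\sqrt k$, except with probability at most $2e^{-k}$ (Vershynin, 2018, Theorem 4.4.5). Let $\Omega$ be this event for the matrix of planted words, and put $N'=N\mathbb I_\Omega$. By (14),
$$
\mathbb E'N'\ge\frac1{200r}-2Je^{-k}\ge\frac1{400r}.
$$

Let $\Sigma$ be the covariance matrix of $(T_1,\dots,T_J)$ under $\Pi$. On $\Omega$ we have $\|\Sigma\|_{\rm op}\le CA_t/\sigma^2$. The cross-covariance matrix of $(T_j)$ and $(\xi_j)$ has the form $\Sigma^{1/2}O\,\Gamma^{1/2}$ with $\|O\|_{\rm op}\le1$. The sum of the absolute values of its diagonal entries is at most its nuclear norm. Hence
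$$
N'\le C(A_t/\sigma^2)^{1/2}\operatorname{tr}\Gamma^{1/2}.
$$
Hölder's inequality, (15) and (16) give
$$
\mathbb E'N'^{4/3}\le C\big(\mathbb E'A_t^2/\sigma^4\big)^{1/3}\big(\mathbb E'(\operatorname{tr}\Gamma^{1/2})^2\big)^{2/3}\le C/r .
$$
A second application of Hölder's inequality yields
$$
\mathbb P'\{N\ge1\}\ge\frac{(\mathbb E'N')^4}{(\mathbb E'N'^{4/3})^3}\ge\frac cr .
$$

The blocks are independent under $\mathbb P'$. So with probability at least $1-e^{-c}$, some block has $N\ge1$. In that block, $\operatorname{Var}_\Pi\xi_j\le1/4$ and the Cauchy–Schwarz inequality give $\operatorname{Var}_\Pi T_j\ge4/625$ for some $j$. By (10), there is then a classifier whose error probability has posterior variance at least $\sigma^2/625$. The rule maximises the posterior variance over all classifiers, which requires no knowledge of the planted entries. Thus $v_t\ge\sigma^2/625$ on this event.

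Averaging over $(t,\mathbf V)$ and using (11), we obtain $\overline R(n,K)\ge c\sigma^2=c\,rJ/n$. This proves (9). ∎
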